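\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Linear convergence and worst-case rates for extrapolated Krylov subspace eigenvalue solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\bf Abstract}
\end{center}

We analyze the momentum versions of the block inverse-free Krylov subspace method that Baker and Pollock proposed for the symmetric definite generalized eigenvalue problem. Their convergence theorem assumes that the extrapolated vectors and the Ritz vectors share limit points, and it gives no rate. We remove this assumption for a family of extrapolations containing their three methods. Under an explicit bound on the momentum, the Ritz values converge R-linearly to eigenvalues from every starting block, whatever the multiplicities. We then bound the asymptotic convergence factor for fixed momentum $\beta$, assuming that the block converges to the smallest eigenvalues, that these are separated from the others, and that successive Ritz vectors are aligned. For $0<\beta<1$ and to first order in $1/\kappa$, where $\kappa$ is an effective condition number, the bound is $1-8(1+\beta)/\kappa$ for the heavy-ball-like method and $1-8/((1+2\beta)\kappa)$ for the depth-1 and Nesterov-like methods. Both are attained when the stored vector may be initialized freely. Under the same assumptions, and with $\beta$ tuned to $\kappa$, changing one coefficient of the heavy-ball-like method gives a factor of about $1-2\sqrt{2/\kappa}$ at the same subspace size. A variant with one more vector per column gives the conjugate gradient factor.

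\section{Introduction}

Let $A,B\in\mathbb R^{n\times n}$ be symmetric with $B$ positive definite. We consider the computation of the $b<n$ smallest eigenvalues of $Ax=\lambda Bx$ without solving linear systems with either matrix. The inverse-free method of Golub and Ye \cite{GY} repeatedly applies the Rayleigh--Ritz procedure on a small Krylov subspace generated by the current iterate. Quillen and Ye \cite{QY} gave a block version. With Krylov degree one and the previous block added to the subspace, it is Knyazev's LOBPCG \cite{Kn}.

Baker and Pollock \cite{BP}, following \cite{PS}, generate the Krylov subspace from an extrapolated vector instead. They propose depth-1, Nesterov-like and heavy-ball-like extrapolations and report savings in the number of iterations. Their main result \cite[Theorem 1]{BP} asserts convergence to eigenvalues if, up to scaling, a subsequence of the extrapolated vectors has the same limit as a subsequence of the Ritz vectors, and the shifts tend to the limiting Ritz values. In checking this hypothesis they identify the limits of the iterates with indices $n_k$ and $n_k-1$. That is a further assumption, which can fail when Ritz vectors change sign or rotate within an eigenspace. The theorem gives no rate.

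We improve this result in three ways.
\begin{enumerate}
\item For a two-parameter family of extrapolations containing all three methods, Theorem \ref{thm:global} replaces the hypothesis on limit points by an inequality on the parameters. It also strengthens the conclusion to R-linear convergence. The starting block, the multiplicities and the choice of Ritz vectors are unrestricted, and the momentum may be adaptive.
\item For fixed momentum, Theorem \ref{thm:rates} gives explicit bounds on the asymptotic factor $q$ by which each eigenvalue error decreases per step, for every block size and Krylov degree. It assumes that the largest Ritz value falls below $\lambda_{b+1}$ and that successive Ritz vectors are aligned. For a simple eigenvalue, alignment is only a choice of sign.
\item Theorem \ref{thm:sharp} shows that, in explicit ranges of the momentum, the bounds for the three methods of \cite{BP} are attained for every Krylov degree. The examples use a nonzero initial stored vector.
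\end{enumerate}

Table \ref{tab:rates} compares the bounds with earlier ones. In the worst case, increasing $\beta$ helps the heavy-ball-like method and harms the other two, and for fixed $\beta\in(0,1)$ all three have $1-q$ of order $1/\kappa$. The last two rows are new methods. They reach the order $1/\sqrt\kappa$ when an upper bound for $\kappa$ is known.

\begin{table}[h]
\centering
\caption{Leading term of the lower bound for $1-q$ as $\kappa\to\infty$. The number $\kappa$ is defined in Section \ref{sec:rates}. The first three rows are quoted for a single vector.}
\label{tab:rates}
\begin{tabular}{|l|l|l|}
\hline
Method & $1-q$ & Source\\ \hline
Inverse-free Krylov & $4/\kappa$ & \cite{GY}\\
LOBPCG & $8/\kappa$ & \cite{Ov,BL}\\
LOBPCG & $(6+4\sqrt2)/\kappa$ & stated in \cite{SL}\\ \hline
Depth-1 and Nesterov-like, fixed $\beta>0$ & $8/((1+2\beta)\kappa)$ & Theorems \ref{thm:rates}(a), \ref{thm:sharp}\\
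Heavy-ball-like, fixed $0<\beta<1$ & $8(1+\beta)/\kappa$ & Theorems \ref{thm:rates}(b), \ref{thm:sharp}\\
Reweighted heavy-ball, tuned $\beta$ & $2\sqrt2/\sqrt\kappa$ & Theorem \ref{thm:rates}(c)\\
Lag-two heavy-ball, tuned $\beta$ & $4/\sqrt\kappa$ & Theorem \ref{thm:rates}(d)\\ \hline
\end{tabular}
\end{table}

Square-root rates are known for other eigensolvers. The closest is EPIC \cite{EPIC}, which computes one eigenpair of a pencil from a sufficiently good start, with a factor of the form $1-\kappa^{-1/2}$. A block method for the standard problem is analyzed in \cite{AVV}. Those estimates are nonasymptotic, whereas ours are asymptotic. Ours, however, apply to each column of a block for the generalized problem, depend on the gap $\lambda_{b+1}-\lambda_i$, and improve on the constant of \cite{EPIC}.

Several ideas come from optimization. Our family has the form of the quasi-hyperbolic momentum of \cite{MY}, applied to iterates rather than gradients. Exponentially weighted frequency-domain analysis of momentum methods goes back at least to \cite{LRP}. Slow orbits of the conjugate gradient method with an arbitrary initial direction appear in \cite{CW,Po}. For convex minimization, \cite{KDG} accelerates exact subspace searches by geometrically weighted sums. It also obtains lower bounds by perturbing spiral orbits in a weighted sequence space, as we do in Section \ref{sec:sharp}.

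Section 2 recalls the generic eigensolver, and Section 3 defines the extrapolations. Section 4 proves global linear convergence, Section 5 derives the rates, and Section 6 constructs the extremal examples. Arithmetic is exact throughout.

\section{Background}

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $(A,B)$, with $B$-orthonormal eigenvectors $v_1,\dots,v_n$. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_B^2=x^TBx$ and $\rho(x)=x^TAx/x^TBx$.

\subsection{The generic eigensolver}

The generic eigensolver of \cite{QY} starts from a $B$-orthonormal block $X^{(0)}\in\mathbb R^{n\times b}$. At step $k$ it chooses a subspace $S^{(k)}$ containing the columns $x_i^{(k)}$ of $X^{(k)}$. It returns the $b$ smallest Ritz values $\rho_1^{(k+1)}\le\dots\le\rho_b^{(k+1)}$ on $S^{(k)}$, with $B$-orthonormal Ritz vectors $x_i^{(k+1)}$. We put $\rho_i^{(0)}=\rho(x_i^{(0)})$ and $r_i^{(k)}=(A-\rho_i^{(k)}B)x_i^{(k)}$. For $k\ge1$, the min-max principle and the Galerkin condition give
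\begin{equation}\label{eq:ritz}
\lambda_i\le\rho_i^{(k+1)}\le\rho_i^{(k)},\qquad r_i^{(k)}\perp S^{(k-1)}.
\end{equation}
In particular, $r_i^{(k)}$ is orthogonal to the columns of $X^{(k)}$ and of $X^{(k-1)}$.

\subsection{Inverse-free Krylov subspace method}

Let $K_m(M,y)=\spn\{y,My,\dots,M^my\}$. The method of \cite{GY,QY} uses the sum of the spaces $K_m(A-\rho_i^{(k)}B,x_i^{(k)})$. For $b=1$, its asymptotic factor is at most $\sigma^2$, where $\sigma$ is the maximum of $|p|$ over the nonzero eigenvalues of $A-\lambda_1B$, and $p$ is any polynomial of degree at most $m$ with $p(0)=1$ \cite{GY}. When the previous iterate is added, the bound of \cite{Ov,BL} is $\sigma^2/(2-\sigma^2)$, with $p$ a Chebyshev polynomial.

A fixed preconditioner $LL^T$ amounts to replacing the pencil by $(L^{-1}AL^{-T},L^{-1}BL^{-T})$, so the results below cover it as well.

\section{Acceleration}

Fix a lag $d\ge1$. Each column carries a stored vector $z_i^{(k)}$ and an extrapolated vector $y_i^{(k)}$, defined by
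\begin{equation}\label{eq:family}
z_i^{(k)}=x_i^{(k)}+\mu_kz_i^{(k-d)},\qquad y_i^{(k)}=x_i^{(k)}+\alpha_kz_i^{(k-d)}.
\end{equation}
The initial vectors $z_i^{(-d)},\dots,z_i^{(-1)}$ are arbitrary. Setting them to zero gives the initialization $y_i^{(0)}=x_i^{(0)}$ of \cite{BP}.

\begin{algorithm}[h!]
\caption{Extrapolated block inverse-free Krylov subspace method.}\label{alg}
\textbf{Input:} $B$-orthonormal $X^{(0)}\in\mathbb R^{n\times b}$, initial stored vectors, and $m\ge1$.
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State Form $z_i^{(k)}$ and $y_i^{(k)}$ by \eqref{eq:family} and choose shifts $\theta_i^{(k)}$, $1\le i\le b$
\State Choose $S^{(k)}$ containing $x_i^{(k)}$ and $K_m(A-\theta_i^{(k)}B,y_i^{(k)})$ for all $i$
\State Compute the $b$ smallest Ritz pairs $(\rho_i^{(k+1)},x_i^{(k+1)})$ on $S^{(k)}$
\EndFor
\end{algorithmic}
\end{algorithm}

We consider five methods, each with one momentum parameter $\beta_k$. Unless stated otherwise, $d=1$ and $\theta_i^{(k)}=\rho_i^{(k)}$. The first three are those of \cite{BP}.

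\medskip
\noindent{\bf Depth-1:} $\mu_k=0$ and $\alpha_k=-\beta_k/(1+\beta_k)$. For $k\ge1$, $y_i^{(k)}$ is then a multiple of $x_i^{(k)}+\beta_k(x_i^{(k)}-x_i^{(k-1)})$.

\noindent{\bf Nesterov-like:} the same, with $\theta_i^{(k)}=\rho(y_i^{(k)})$.

\noindent{\bf Heavy-ball-like:} $\mu_k=\alpha_k=\beta_k$, so that $y_i^{(k)}=x_i^{(k)}+\beta_ky_i^{(k-1)}$.

\noindent{\bf Reweighted heavy-ball:} $\mu_k=\beta_k$ and $\alpha_k=\frac23\beta_k$.

\noindent{\bf Lag-two heavy-ball:} $d=2$ and $\mu_k=\alpha_k=\beta_k$, so that $y_i^{(k)}=x_i^{(k)}+\beta_ky_i^{(k-2)}$. Here $S^{(k)}$ is also required to contain $y_i^{(k-1)}$ for $k\ge1$.

\medskip
The first four methods need $m+2$ spanning vectors per column, and the last needs $m+3$.

\section{Analysis of convergence}

Let $Q_k$ be the Euclidean orthogonal projector onto $S^{(k)}$, and let $\delta_k=\sum_{i=1}^b(\rho_i^{(k)}-\rho_i^{(k+1)})$. The following form of the usual descent estimate does not require the residual to lie in $S^{(k)}$.

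\begin{lemma}\label{lem:descent}
For the generic eigensolver and $k\ge1$, we have $\|Q_kr_i^{(k)}\|^2\le\|B\|(\lambda_n-\lambda_1)\delta_k$.
\end{lemma}

\begin{proof}
Drop the indices and suppose $s=Qr\neq0$. The vector $u'=s-XX^TBs$ lies in $S$ and is $B$-orthogonal to $X$. Moreover $r^Tu'=\|s\|^2$ and $\|u'\|_B\le\|B\|^{1/2}\|s\|$. With $u=u'/\|u'\|_B$ we obtain $u^TAx=u^Tr\ge\|s\|/\|B\|^{1/2}$.

Let $t_-\le t_+$ be the Ritz values on $\spn\{x,u\}$. Then
\[(u^TAx)^2=(\rho-t_-)(t_+-\rho)\le(\rho-t_-)(\lambda_n-\lambda_1).\]
Replacing $x$ by the Ritz vector for $t_-$ gives a $B$-orthonormal block in $S$ and lowers the trace of $X^TAX$ by $\rho-t_-$. Ky Fan's trace principle gives $\rho-t_-\le\delta_k$.
\end{proof}

\begin{theorem}\label{thm:global}
Consider the generic eigensolver with $(A-\theta_i^{(k)}B)y_i^{(k)}\in S^{(k)}$ for all $i$ and $k$, where $y_i^{(k)}$ is given by \eqref{eq:family}. Suppose there are $\gamma\in(0,1)$ and $C_0$ such that, for all $i$ and all large $k$,
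\begin{equation}\label{eq:cond}
|\mu_k|\le\gamma,\qquad|\mu_k-\alpha_k|\le\gamma,\qquad|\theta_i^{(k)}-\rho_i^{(k)}|\le C_0\big(\rho_i^{(k-d)}-\rho_i^{(k)}\big).
\end{equation}
Then there are eigenvalues $\hat\lambda_1,\dots,\hat\lambda_b$ of $(A,B)$ and constants $C$ and $\tau<1$, depending on the run, such that for $k\ge1$
\[0\le\rho_i^{(k)}-\hat\lambda_i\le C\tau^{2k},\qquad\|(A-\hat\lambda_iB)x_i^{(k)}\|\le C\tau^k.\]
If $b<n$ and $\rho_b^{(k)}<\lambda_{b+1}$ for some $k\ge1$, then $\hat\lambda_i=\lambda_i$ for all $i$.
\end{theorem}

\begin{proof}
We take $k$ large, and $C$ denotes constants independent of $k$. By \eqref{eq:ritz}, the limits $\hat\lambda_i=\lim\rho_i^{(k)}$ exist. Put
\[E_k=\sum_i(\rho_i^{(k)}-\hat\lambda_i),\qquad\Delta_k=\delta_{k-d}+\dots+\delta_k=E_{k-d}-E_{k+1}.\]
Then $\Delta_k\to0$.

Fix $i$, write the step as a subscript, and let $g_k=(A-\rho_kB)z_k$. By \eqref{eq:cond}, the sequences $z_k$, $y_k$ and $\alpha_k$ are bounded. Both $\rho_{k-d}-\rho_k$ and $\theta_k-\rho_k$ are $O(\Delta_k)$, so
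\[g_k=r_k+\mu_kg_{k-d}+O(\Delta_k),\qquad(A-\theta_kB)y_k=r_k+\alpha_kg_{k-d}+O(\Delta_k).\]
The projector $I-Q_k$ annihilates the left side of the second relation, and $Q_kr_k=O(\Delta_k^{1/2})$ by Lemma \ref{lem:descent}. Hence
\begin{align*}
r_k&=-\alpha_k(I-Q_k)g_{k-d}+O(\Delta_k^{1/2}),\\
g_k&=\big[\mu_kQ_k+(\mu_k-\alpha_k)(I-Q_k)\big]g_{k-d}+O(\Delta_k^{1/2}).
\end{align*}
The matrix in brackets has norm at most $\gamma$. Let $G_k$ be the sum of $\|g_k\|^2$ over the columns. Using $(\gamma s+t)^2\le\gamma s^2+t^2/(1-\gamma)$, we obtain
\begin{equation}\label{eq:G}
G_k\le\gamma G_{k-d}+C_1\Delta_k,\qquad\sum_i\|r_i^{(k)}\|^2\le C(G_{k-d}+\Delta_k).
\end{equation}
Thus $G_k\to0$ and $r_i^{(k)}\to0$, so each $\hat\lambda_i$ is an eigenvalue.

To obtain a rate, let $\hat M=A-\hat\lambda_iB$, with pseudoinverse $\hat M^+$. Then
\[\rho_k-\hat\lambda_i=x_k^T\hat Mx_k\le\|\hat M^+\|\,\|\hat Mx_k\|^2\le C\|r_k\|^2+C(\rho_k-\hat\lambda_i)^2.\]
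For large $k$ the last term can be absorbed on the left. With \eqref{eq:G}, this gives
\begin{equation}\label{eq:E}
E_{k-d}\le E_k+\Delta_k\le C(G_{k-d}+\Delta_k).
\end{equation}
Define
\[V_k=\sum_{j=k-d}^{k-1}G_j+(C_1+1)\sum_{j=k-d}^kE_j.\]
By \eqref{eq:G}, $V_k-V_{k+1}\ge(1-\gamma)G_{k-d}+\Delta_k$. Adding $d$ consecutive inequalities, and then using \eqref{eq:E} and the monotonicity of $E_j$, we find
\[V_k-V_{k+d}\ge(1-\gamma)\sum_{j=k-d}^{k-1}G_j+\Delta_k\ge V_k/C.\]
So $V_k$ decays geometrically. Since $E_k$ and $\|r_i^{(k)}\|^2$ are $O(V_k)$, both estimates follow.

Finally, a limit point of $X^{(k)}$ consists of $b$ $B$-orthonormal eigenvectors with eigenvalues $\hat\lambda_1\le\dots\le\hat\lambda_b$. If $\hat\lambda_b<\lambda_{b+1}$, these eigenvalues must be $\lambda_1,\dots,\lambda_b$.
\end{proof}

It remains to check \eqref{eq:cond} for each method.

\subsection{Depth-1 and Nesterov-like}

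The first two conditions hold whenever $\beta_k$ stays in a compact subset of $(-\frac12,\infty)$. The third is trivial for depth-1 extrapolation. For the Nesterov-like method, $y_k=x_k+\alpha_kx_{k-1}$, and \eqref{eq:ritz} gives
\[y_k^T(A-\rho_kB)y_k=\alpha_k^2(\rho_{k-1}-\rho_k).\]
Since $\|y_k\|_B\ge1-\gamma$, the third condition holds with $C_0=\gamma^2/(1-\gamma)^2$.

\subsection{Heavy-ball-like}

For the three heavy-ball methods, \eqref{eq:cond} holds whenever $\sup_k|\beta_k|<1$. The sequence $\beta_k$ need not converge. Theorem \ref{thm:global} therefore covers the safeguarded adaptive rule of \cite{BP} for all five methods, provided that $\beta_{\max}<1$ in the heavy-ball cases.

\section{Analysis of extrapolation}\label{sec:rates}

From now on the parameters $\alpha$, $\mu$ and $\beta$ are constant. Fix a column $i$ and put
\[M=A-\lambda_iB,\qquad\mathcal W=\spn\{v_{b+1},\dots,v_n\},\qquad q_i=\limsup_{k\to\infty}\big(\rho_i^{(k)}-\lambda_i\big)^{1/k}.\]
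We make three assumptions.
\begin{itemize}
\item[(A1)] $\rho_b^{(k)}<\lambda_{b+1}$ for some $k\ge1$.
\item[(A2)] $x_i^{(k)}-x_i^{(k-1)}\to0$.
\item[(A3)] There are $\sigma\in(0,1)$ and a real polynomial $p$ of degree at most $m$, with $p(0)=1$, such that $|e^TMp(M)e|\le\sigma\,e^TMe$ for all $e\in\mathcal W$.
\end{itemize}
We call $\kappa=(1+\sigma)/(1-\sigma)$ the effective condition number.

If $\lambda_i$ is simple, Theorem \ref{thm:global} shows that (A2) holds once signs are chosen so that $x_i^{(k)T}Bx_i^{(k-1)}\ge0$. For a multiple eigenvalue it is a real assumption.

Given (A1), assumption (A3) only fixes notation. On $\mathcal W$, the quotient $\|Me\|^2/e^TMe$ lies between $l=\lambda_{\min}(B)(\lambda_{b+1}-\lambda_i)$ and $L=\lambda_{\max}(B)(\lambda_n-\lambda_i)$. The polynomial $p(t)=1-2t/(l+L)$ then shows that any $\kappa>1$ with
\[\kappa\ge\operatorname{cond}(B)\,\frac{\lambda_n-\lambda_i}{\lambda_{b+1}-\lambda_i}\]
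is admissible for every $m$. For $b=1$ we may take the $\sigma$ of Section 2.2. For $B=I$ we may take $\sigma=1/T_m\big(\frac{L+l}{L-l}\big)$ when $L>l$, where $T_m$ is the Chebyshev polynomial.

The next lemma reduces the rate of any extrapolation in the family to a moment problem. Define
\[\Phi(\zeta)=\frac{1-\mu}{1-\mu+\alpha}\cdot\frac1\zeta\Big(1+\frac{\alpha}{\zeta^d-\mu}\Big),\qquad\phi=\re\Phi,\qquad\phi_-=\max(-\phi,0).\]

\begin{lemma}\label{lem:moment}
Let Algorithm \ref{alg} satisfy \eqref{eq:cond} and (A1)--(A3), and suppose that $R=\sqrt{q_i}>|\mu|^{1/d}$. Then $R<1$, and there is a probability measure $\nu$ on the circle $|\zeta|=R$ with
\begin{equation}\label{eq:moments}
\int\re\zeta\,d\nu=R^2,\qquad\int\phi\,d\nu=1,\qquad\int|\phi|\,d\nu\ge\frac1\sigma.
\end{equation}
In particular, $\int\phi_-\,d\nu\ge1/(\kappa-1)$. If $y_i^{(k-1)}\in S^{(k)}$ for all $k\ge1$, then $\nu$ can be chosen to satisfy $\int\re(\Phi(\zeta)/\zeta)\,d\nu=1$ as well.
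\end{lemma}

\begin{proof}
Theorem \ref{thm:global} gives $R<1$. We drop the column index and write $\lambda=\lambda_i$. On $\mathcal W$ we use the inner product $\langle e,f\rangle=e^TMf$, with norm $|\cdot|$. Let $e_k$ be the $B$-orthogonal projection of $x_k$ onto $\mathcal W$, and let $\eta_k=|e_k|$.

\medskip\noindent\emph{Step 1: the other columns.}
Write $X^{(k)}=VY+F$, where $V=(v_1,\dots,v_b)$ and the columns of $F$ lie in $\mathcal W$. Write $x_k=Va+e_k$. By Theorem \ref{thm:global}, $F\to0$, and hence $Y^TY\to I$. With $\Lambda=\diag(\lambda_1,\dots,\lambda_b)$, the condition $X^{(k)T}r_k=0$ reads
\[Y^T(\Lambda-\rho_kI)a=-F^T(A-\rho_kB)e_k=o(\eta_k).\]
So $a_j=o(\eta_k)$ whenever $\lambda_j\ne\lambda$. Consequently
\begin{equation}\label{eq:step1}
Mx_k=M\big(e_k+o(\eta_k)\big),\qquad\rho_k-\lambda=x_k^TMx_k=(1+o(1))\eta_k^2.
\end{equation}
In particular, $R=\limsup\eta_k^{1/k}$.

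\medskip\noindent\emph{Step 2: the Galerkin conditions.}
Fix $s$ with $|\mu|^{1/d}<s<R$, and put
\[\bar\eta_k=s^k+\sum_{j=0}^ks^j\eta_{k-j}.\]
Note that $\eta_k\le\bar\eta_k$ and $s\bar\eta_k\le\bar\eta_{k+1}$. Let $w_k\in S^{(k)}$ be one of the sequences $x_k$, $\chi y_k$ or, under the additional hypothesis, $\chi y_{k-1}$, where $\chi=(1-\mu)/(1-\mu+\alpha)$. Unrolling \eqref{eq:family} gives
\[w_k=\sum_{j=0}^kc_jx_{k-j}+o(s^k),\qquad c_j=o(s^j),\qquad\sum_{j\ge0}c_j=1.\]
In the three cases, $\Psi(\zeta)=\sum_jc_j\zeta^{-j-1}$ equals $1/\zeta$, $\Phi(\zeta)$ and $\Phi(\zeta)/\zeta$, respectively.

Let $f_k=\sum_{j=0}^kc_je_{k-j}$, which is $O(\bar\eta_k)$. By \eqref{eq:step1},
\begin{equation}\label{eq:w}
Mw_k=M\big(f_k+o(\bar\eta_k)\big).
\end{equation}
Indeed, any fixed number of early iterates contributes $o(s^k)$, and the remaining errors are uniformly small multiples of $s^j\eta_{k-j}$. Also $w_k-x_{k+1}\to0$, by (A2) and dominated convergence.

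For $u\in S^{(k)}$, the Galerkin condition is
\[x_{k+1}^TMu=(\rho_{k+1}-\lambda)\,x_{k+1}^TBu.\]
Taking $u=w_k$ and using \eqref{eq:step1} and \eqref{eq:w}, we get
\begin{equation}\label{eq:gal1}
\langle e_{k+1},f_k\rangle=\eta_{k+1}^2+o(\bar\eta_{k+1}^2).
\end{equation}

When $w_k=\chi y_k$, we may also take $u=p(A-\theta_kB)w_k$. By \eqref{eq:cond} and \eqref{eq:step1}, $\theta_k-\lambda=O(\eta_{k-d}^2)=o(\bar\eta_k)$, so $u=p(M)w_k+o(\bar\eta_k)$. Since $p(0)=1$ and $Mw_k\to0$, we again have $u-x_{k+1}\to0$. Define the self-adjoint operator $P$ on $\mathcal W$ by $\langle e,Pf\rangle=e^TMp(M)f$. Its norm is at most $\sigma$ by (A3). As $M$ commutes with $p(M)$, \eqref{eq:step1} and \eqref{eq:w} give
\begin{equation}\label{eq:gal2}
\langle e_{k+1},Pf_k\rangle=\eta_{k+1}^2+o(\bar\eta_{k+1}^2).
\end{equation}

\medskip\noindent\emph{Step 3: weights.}
For small $\varepsilon>0$, choose $N\ge\varepsilon^{-2}$ with $\eta_N\ge R^N\exp(-\varepsilon N/2)$. Put
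\[\omega_k=\Omega\,R^{-k}\exp(-\varepsilon|k-N|),\]
with $\Omega>0$ chosen so that $\sum_{k\ge0}\omega_k^2\eta_k^2=1$. The series converges by the definition of $R$. Its $N$th term shows that $\Omega\le\exp(\varepsilon N/2)$, so $\omega_k\to0$ for each fixed $k$ as $\varepsilon\to0$. Moreover,
\begin{equation}\label{eq:ratio}
\exp(-\varepsilon j)\le R^j\omega_k/\omega_{k-j}\le\exp(\varepsilon j).
\end{equation}
Since $s<R$, Young's convolution inequality bounds $\sum\omega_k^2\bar\eta_k^2$ uniformly for small $\varepsilon$. It follows that $\sum_k\omega_k^2\,o(\bar\eta_k^2)\to0$ as $\varepsilon\to0$.

Let $u_k=\omega_ke_k$ for $k\ge0$ and $u_k=0$ for $k<0$. By \eqref{eq:ratio}, the sequences $\omega_{k+1}f_k$ and $\sum_jc_jR^{-j-1}u_{k-j}$ differ in $\ell^2$ by at most
\[\sum_j|c_j|R^{-j-1}\big(\exp(\varepsilon(j+1))-1\big),\]
which tends to zero. Put $\hat u(t)=\sum_ku_k\exp(-\mathrm ikt)$, and let $\nu_\varepsilon$ be the image of the probability measure $|\hat u(t)|^2dt/2\pi$ under $\zeta=R\exp(\mathrm it)$.

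Multiply \eqref{eq:gal1} and \eqref{eq:gal2} by $\omega_{k+1}^2$ and sum over $k$. Parseval's identity gives
\[\int\re\Psi\,d\nu_\varepsilon\to1,\qquad\frac1{2\pi}\int_0^{2\pi}\phi\big(R\exp(\mathrm it)\big)\,\langle\hat u,P\hat u\rangle\,dt\to1.\]
Here the inner product is extended to be Hermitian, so $\langle\hat u,P\hat u\rangle$ is real and has modulus at most $\sigma|\hat u|^2$. The measures $\nu_\varepsilon$ do not depend on the choice of $w_k$, and any weak limit point $\nu$ has the stated properties. For the first one, note that $\re(1/\zeta)=R^{-2}\re\zeta$. The bound on $\int\phi_-\,d\nu$ follows from $|\phi|=\phi+2\phi_-$.
\end{proof}

For $\beta>0$, let $R_D\in(0,1)$ be the solution of
\begin{equation}\label{eq:RD}
\frac{(1-R)\big(\beta+(1+\beta)R\big)}{R^2(3+R)}=\frac1{\kappa-1}.
\end{equation}
It exists and is unique because the left side decreases from $\infty$ to $0$. We also define
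\[q_H=1-\frac{2(1-\beta^2)(1-\sigma^2)}{2-(1+\beta)\sigma^2},\qquad\beta_*=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2.\]

\begin{theorem}\label{thm:rates}
Let Algorithm \ref{alg} be run with constant momentum $\beta$, and assume (A1)--(A3).
\begin{itemize}
\item[(a)] For the depth-1 and Nesterov-like methods with $\beta>0$, we have $q_i\le R_D^2$ provided that
\begin{equation}\label{eq:side}
\frac{1-R_D}{12}\le\beta\le\frac{R_D}{1-R_D}.
\end{equation}
\item[(b)] For the heavy-ball-like method with $0<|\beta|<1$, we have $q_i\le q_H$.
\item[(c)] For the reweighted method with $0<\beta<1$ and $(1+\beta)/(1-\beta)^2\ge\kappa$, we have $q_i\le\beta^2$. The smallest such $\beta$ is $1-4/(1+\sqrt{1+8\kappa})$.
\item[(d)] For the lag-two method with $0<\beta<1$, the number $\sqrt{q_i}$ is at most the largest modulus of a root of $t^2-\sigma(1+\beta)t+\beta$. In particular, $q_i\le\beta$ if $\beta\ge\beta_*$.
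\end{itemize}
\end{theorem}

Expanding these bounds as $\kappa\to\infty$ gives Table \ref{tab:rates}. Condition \eqref{eq:side} holds for each fixed $\beta>0$ once $\kappa$ is large. It also holds for all $\beta\in[\frac1{12},1]$ when $\kappa\ge4$, since then $R_D\ge\frac12$. This includes the values of $\beta$ tabulated in \cite{BP}.

The bound in (b) lies below the LOBPCG bound $\sigma^2/(2-\sigma^2)$ of \cite{Ov,BL} exactly when $0<\beta<\sigma^2/(2-\sigma^2)$. For fixed $\beta\in[\frac12,1)$ and large $\kappa$, it also lies below the bound stated in \cite{SL}.

The quadratic in (d) is the one that governs Polyak's method \cite{Pol} on a quadratic function, and $\beta_*$ is the classical conjugate gradient factor for the squared energy norm. Parts (c) and (d) need only an upper bound for $\kappa$.

We prove the four parts in turn, writing $R=\sqrt{q_i}$. All integrals are taken with respect to the measure of Lemma \ref{lem:moment}.

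\subsection{Depth-1 and Nesterov-like}\label{sec:depth}

Suppose $R>R_D$. Then \eqref{eq:side} also holds with $R$ in place of $R_D$. Here $\Phi=(1+\beta)\zeta^{-1}-\beta\zeta^{-2}$. With $\xi=\re\zeta/R\in[-1,1]$, we have
\[R^2\phi=F(\xi):=(1+\beta)R\xi-\beta(2\xi^2-1).\]
Since $\beta\neq0$, the first two conditions in \eqref{eq:moments} are equivalent to
\begin{equation}\label{eq:two}
\int\xi=R,\qquad\int\xi^2=\frac{1+R^2}2.
\end{equation}
Let $h=\beta+(1+\beta)R=-F(-1)$ and $G(\xi)=h(2\xi-1-R)^2/(3+R)^2$. Then $F+G$ vanishes at $-1$, so $F+G=(1+\xi)\ell(\xi)$ with $\ell$ affine. We have $2\ell(1)\ge F(1)=R-\beta(1-R)\ge0$. Differentiating at $-1$ and using $8+3R+R^2\ge12R$ gives
\[(3+R)\,\ell(-1)=\beta(8+3R+R^2)-R(1-R)\ge R\big(12\beta-(1-R)\big)\ge0.\]
Hence $R^2\phi_-\le G$ on the circle. By \eqref{eq:two}, $\int(2\xi-1-R)^2=(1-R)(3+R)$, and so
\[\frac1{\kappa-1}\le\int\phi_-\le\frac{h(1-R)}{R^2(3+R)}.\]
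This contradicts $R>R_D$ and proves (a). \qed

\subsection{Heavy-ball-like}\label{sec:hb}

Since $q_H>\beta^2$, we may assume $R>|\beta|$. Here $\Phi=(1-\beta)/(\zeta-\beta)$. Put $u=\re\zeta-\beta$ and $D=|\zeta-\beta|^2$. Then
\begin{equation}\label{eq:D}
\phi=(1-\beta)u/D,\qquad D=R^2-\beta^2-2\beta u.
\end{equation}
By \eqref{eq:moments}, $\int u=R^2-\beta$ and $\int u/D=1/(1-\beta)$. Multiply the second identity in \eqref{eq:D} by $1/D$ and by $u/D$, and integrate. This gives
\[\int\frac1D=\frac{1+\beta}{(1-\beta)(R^2-\beta^2)},\qquad\int\frac{u^2}D=\frac{1+R^2-2\beta}{2(1-\beta)}.\]
By the Cauchy--Schwarz inequality,
\[\frac1{\sigma^2}\le\Big(\int|\phi|\Big)^2\le(1-\beta)^2\int\frac{u^2}D\int\frac1D=\frac{(1+\beta)(1+R^2-2\beta)}{2(R^2-\beta^2)}.\]
Solving for $R^2$ gives $R^2\le q_H$, which is (b). \qed

\subsection{Reweighted heavy-ball}

Suppose $R>\beta$. Here
\[\Phi=\frac{1-\beta}{3-\beta}\Big(\frac2{\zeta-\beta}+\frac1\zeta\Big).\]
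The map $\zeta\mapsto1/(\zeta-\beta)$ sends $|\zeta|=R$ to the circle with diameter $[-1/(R+\beta),1/(R-\beta)]$. Thus $\re(2/(\zeta-\beta))>-1/\beta$. Also $\re(1/\zeta)<1/\beta$, so
\[\phi_-<\frac{1-\beta}{3-\beta}\Big(\frac1\beta-\re\frac1\zeta\Big).\]
Integrating and using $\int\re(1/\zeta)=1$, we find $1/(\kappa-1)<(1-\beta)^2/(\beta(3-\beta))$. This says that $\kappa>(1+\beta)/(1-\beta)^2$, a contradiction. Part (c) follows. \qed

\subsection{Lag-two heavy-ball}

The product of the roots is $\beta$, so we may assume $R>\sqrt\beta$. Here $\Phi=(1-\beta)\zeta/(\zeta^2-\beta)$. Put $u=\re\zeta^2-\beta$ and $D=|\zeta^2-\beta|^2=R^4-\beta^2-2\beta u$. The last assertion of Lemma \ref{lem:moment} gives $\int u/D=1/(1-\beta)$. As in Section \ref{sec:hb},
\[\int\frac1D=\frac{1+\beta}{(1-\beta)(R^4-\beta^2)}.\]
Since $\phi=(1-\beta)(R^2-\beta)\re\zeta/D$ and $|\re\zeta|\le R$, we obtain
\[\frac1\sigma\le\int|\phi|\le\frac{(1+\beta)R}{R^2+\beta}.\]
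So the quadratic has real roots, and $R$ lies between them. For $\beta\ge\beta_*$ we have $\sigma^2(1+\beta)^2\le4\beta$, and both roots have modulus $\sqrt\beta$. This proves (d). \qed

\section{Examples attaining the bounds}\label{sec:sharp}

We now show that parts (a) and (b) cannot be improved in the ranges below. The examples use the smallest subspace allowed in Algorithm \ref{alg}, which is the subspace of \cite{BP}.

\begin{theorem}\label{thm:sharp}
Let $m\ge1$ and $\sigma\in(0,1)$. Consider either
\begin{itemize}
\item the depth-1 or Nesterov-like method, with $\beta>0$ and $q=R_D^2$, or
\item the heavy-ball-like method, with $0<\beta\le\sigma^2/(2-\sigma^2)$ and $q=q_H$.
\end{itemize}
There are a diagonal matrix $A$ of order $2m+3$ and vectors $x^{(0)}$, $z^{(-1)}$ with the following property. For $B=I$, $b=1$ and $S^{(k)}=\spn\{x^{(k)}\}+K_m(A-\theta^{(k)}I,y^{(k)})$, the run satisfies (A1)--(A3) with the given $\sigma$, and $(\rho^{(k)}-\lambda_1)/q^k$ tends to a positive limit.
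\end{theorem}

\begin{proof}
Put $R=\sqrt q$ and $c(\zeta)=\zeta\Phi(\zeta)$. We first find an extremal measure, then build an orbit of the linearized iteration from it, and finally perturb this orbit into a true run.

\medskip\noindent\emph{Step 1: an extremal measure.}
We find points $\zeta_\pm$ of modulus $R$, with $\zeta_+$ not real, and masses $\nu_\pm>0$ with sum one, such that
\begin{equation}\label{eq:atoms}
\nu_+\re\zeta_++\nu_-\re\zeta_-=R^2,\qquad\nu_\pm\phi(\zeta_\pm)=\frac{\sigma\pm1}{2\sigma}.
\end{equation}
We also find real numbers $s$, $s_+$, $s_-$ with
\begin{equation}\label{eq:span}
\zeta_\pm-1=s\big(c(\zeta_\pm)-1\big)+s_\pm c(\zeta_\pm).
\end{equation}
In both cases $c$ is a nonconstant real M\"obius map. Hence $c(\zeta_+)$ is not real, and $c(\zeta_+)-1$ and $c(\zeta_+)$ form a real basis of $\mathbb C$.

For the depth-1 and Nesterov-like methods, take
\[\re\zeta_+=\frac{R(1+R)}2,\qquad\zeta_-=-R,\qquad\nu_-=\frac{1-R}{3+R}.\]
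This measure satisfies \eqref{eq:two}, so $\int\phi=1$. By \eqref{eq:RD}, $\nu_-\phi(\zeta_-)=-1/(\kappa-1)$, and \eqref{eq:atoms} follows. The equation \eqref{eq:span} at $\zeta_+$ determines $s$ and $s_+$. The equation at $\zeta_-$ then determines $s_-$, since $c(-R)$ is real and nonzero.

For the heavy-ball-like method, the restriction on $\beta$ reads $J:=(1+\beta)\sigma^2-2\beta\ge0$. Put $N=2-(1+\beta)\sigma^2$ and $\tau=\sigma(1-\beta)^2/N$. Direct calculation gives
\begin{gather*}
R^2-\beta^2=\sigma(1+\beta)\tau,\qquad R^2-\beta=(1-\beta)J/N,\\
N\big(\sigma(1+\beta)-2\beta-\tau\big)=(1-\sigma)\big(2J+\sigma(1-\sigma)(1-\beta^2)\big)>0.
\end{gather*}
The first and third relations imply $(\beta+\tau)^2<R^2$. We can therefore take
\[\re\zeta_\pm=\beta\pm\tau,\qquad\nu_\pm=\frac{(1\pm\sigma)\big(\sigma(1+\beta)\mp2\beta\big)}{2\sigma(1-\beta)}.\]
These masses are positive, with $\nu_++\nu_-=1$ and $\nu_+-\nu_-=J/(\sigma(1-\beta))$. By \eqref{eq:D}, $\phi(\zeta_\pm)=\pm(1-\beta)/(\sigma(1+\beta)\mp2\beta)$, and \eqref{eq:atoms} follows. With $s=1-R^2/\beta$, we have on the whole circle
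\[\frac{\zeta-1-s(c(\zeta)-1)}{c(\zeta)}=-\frac{|\zeta-1|^2}{1-\beta}\in\mathbb R,\]
which gives \eqref{eq:span}.

\medskip\noindent\emph{Step 2: the linearized orbit.}
Choose an interval $[h_0,h_m]\subset(0,\infty)$ on which the Chebyshev polynomial $p$ of degree $m$, scaled so that $p(0)=1$, has maximum modulus $\sigma$. Let $h_0<\dots<h_m$ be its extremal points, so that $p(h_j)=(-1)^j\sigma$. The Lagrange coefficients $\ell_j=\prod_{l\ne j}h_l/(h_l-h_j)$ have sign $(-1)^j$ and satisfy $\sum_j\ell_j\pi(h_j)=\pi(0)$ for every polynomial $\pi$ of degree at most $m$. Taking $\pi=1$ and $\pi=p$ shows that their sums over even and odd $j$ are $(\sigma+1)/(2\sigma)$ and $(\sigma-1)/(2\sigma)$.

Let $\zeta_j=\zeta_+$ for even $j$ and $\zeta_j=\zeta_-$ for odd $j$, and put $\omega_j=\ell_j/\phi(\zeta_j)>0$. By \eqref{eq:atoms}, the $\omega_j$ have sum $\nu_+$ over even $j$ and $\nu_-$ over odd $j$.

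Regard $\mathbb C^{m+1}$ as $\mathbb R^{2m+2}$, with $\langle u,u'\rangle=\re\sum_jh_j\bar u_ju_j'$. Define
\[H=\diag(h_j),\qquad Z=\diag(\zeta_j),\qquad e_*=\big(\sqrt{\omega_j/h_j}\big)_j,\qquad f_*=c(Z)e_*.\]
For real $\pi$ of degree at most $m$,
\begin{equation}\label{eq:orth}
\langle Ze_*,\pi(H)f_*\rangle=R^2\pi(0),\qquad\langle Ze_*,e_*\rangle=\langle Ze_*,Ze_*\rangle=R^2.
\end{equation}
Thus $Ze_*$ is orthogonal to the columns of the real matrix $W_*=(f_*-e_*,Hf_*,\dots,H^mf_*)$.

By \eqref{eq:span}, $Ze_*-e_*=s(f_*-e_*)+\pi(H)f_*$, where $\pi$ is a real combination of $1$ and $p$. Taking the inner product with $Ze_*$ gives $\pi(0)=0$. Hence $Ze_*-e_*$ lies in the range of $W_*$.

The matrix $W_*$ has full column rank. Indeed, if $s'(f_*-e_*)+\pi(H)f_*=0$, the coordinate $j=0$ forces $s'=0$. Then $\pi$ vanishes at all $m+1$ points $h_j$, so $\pi=0$.

\medskip\noindent\emph{Step 3: a true run.}
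Let $A=0\oplus H$ on $\mathbb R\oplus\mathbb C^{m+1}$. Then $\lambda_1=0$, $\lambda_2=h_0$, and (A3) holds. Since $B=I$, the Krylov subspace does not depend on the shift. Write the current iterate and the previous stored vector as
\[x=\chi\,(1,te),\qquad z=a\,(1,tg),\qquad\chi=(1+t^2\|e\|^2)^{-1/2}.\]
By \eqref{eq:family}, $y$ is a multiple of $(1,tf)$ and the next stored vector is $a'(1,tg')$, where
\[f=\frac{\chi e+\alpha ag}{\chi+\alpha a},\qquad a'=\chi+\mu a,\qquad g'=\frac{\chi e+\mu ag}{a'}.\]
Let $w=(e,g,a)$ and $w_*=(e_*,g_*,a_*)$, with $g_*=(1-\mu)(Z-\mu I)^{-1}e_*$ and $a_*=1/(1-\mu)$. At $(w,t)=(w_*,0)$ we have $f=f_*$, $g'=Zg_*$ and $a'=a_*$.

For $t\ne0$, the search space is spanned by $(1,te)$ and the vectors $(0,W\xi)$, where $W=(f-e,Hf,\dots,H^mf)$. The vector $(1,te')$ with $e'=e+W\xi$ is a Ritz vector if
\[W^T(H-\rho'I)e'=0,\qquad\rho'=\frac{t^2\langle e',e'\rangle}{1+t^2\|e'\|^2}.\]
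By Step 2, $e'=Ze_*$ solves this system at $(w_*,0)$. The Jacobian in $\xi$ there is $W_*^THW_*$, which is positive definite. So there is a smooth solution $e'(w,t)$ near $(w_*,0)$. As $\rho'<\lambda_2$, it belongs to the smallest Ritz value.

The smooth map $\mathcal F(w,t)=(Z^{-1}e',Z^{-1}g',a')$ satisfies $\mathcal F(w_*,0)=w_*$. We seek a sequence $w_k\to w_*$ with
\begin{equation}\label{eq:orbit}
w_{k+1}=\mathcal F(w_k,t_0R^k),\qquad k\ge0,
\end{equation}
using the Lyapunov--Perron argument. Choose $\vartheta\in(R,1)$ that is not the modulus of an eigenvalue of $\mathcal J=\partial_w\mathcal F(w_*,0)$. Consider the Banach space of sequences $u=(u_k)$ with norm $\sup_k\vartheta^{-k}\|u_k\|$. The map
\[(u,t_0)\mapsto\big(w_*+u_{k+1}-\mathcal F(w_*+u_k,t_0R^k)\big)_{k\ge0}\]
takes values in this space, vanishes at the origin and is $C^1$ near it. Its derivative in $u$ at the origin is $u\mapsto(u_{k+1}-\mathcal Ju_k)_k$. This operator has a bounded right inverse, obtained by summing forward on the spectral subspace of $\mathcal J$ inside the circle of radius $\vartheta$ and backward on the one outside it. The implicit function theorem therefore gives a solution of \eqref{eq:orbit} for every small $t_0>0$, uniformly close to $w_*$ and converging to it.

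Finally, $U=1\oplus(Z/R)$ is orthogonal and commutes with $A$, so it commutes with a step of the algorithm. Also $(1,te')=U(1,RtZ^{-1}e')$, and likewise for $g'$. Applying $U^k$ to the pair $(x,z)$ defined by $(w_k,t_0R^k)$ thus produces a run of the algorithm. Its iterates tend to $(1,0)$. Since $\langle e_*,e_*\rangle=1$, we have $\rho^{(k)}/R^{2k}\to t_0^2$.
\end{proof}

\section{Conclusion}

We have shown that the three methods of \cite{BP} converge R-linearly to eigenvalues from every start, under an explicit bound on the momentum. Under (A1)--(A3), we determined their worst-case asymptotic factors: for the depth-1 and Nesterov-like methods in the range \eqref{eq:side}, and for the heavy-ball-like method when $0<\beta\le\sigma^2/(2-\sigma^2)$. Under the same assumptions, replacing $\alpha=\beta$ by $\alpha=\frac23\beta$ and tuning $\beta$ changes the order of $1-q$ from $1/\kappa$ to $1/\sqrt\kappa$ without enlarging the subspace.

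Some questions remain. The explicit rates are asymptotic, and for a multiple eigenvalue they depend on the alignment (A2). The upper bounds hold for every initialization, but we have not shown that they are attained when $y^{(0)}=x^{(0)}$. Worst-case factors also need not predict the average iteration counts reported in \cite{BP}, and the two new methods have yet to be tested numerically.

\end{document}
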